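# Online Principal Component Analysis with Long-Term Memory and Its Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms with long-term memory for online principal component analysis (PCA) and variance minimization. In prediction with expert advice, tracking becomes cheaper when the comparator keeps returning to a small pool of experts. To our knowledge, no such guarantee was known for matrices. We show that it suffices for the comparator to stay in an unknown low-dimensional subspace, even if it never repeats a direction. We determine the minimax regret of this problem up to universal constants, and attain it in polynomial time without knowing the dimension of the subspace or the length of the comparator's path. More generally, the cost of a switch is bounded by the von Neumann entropy of the average comparator, up to constants. The results extend to online learning of changing quantum states.

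## 1 Introduction

An online learner makes a sequence of decisions, each before the corresponding loss is revealed. It is judged by its regret, the amount by which its total loss exceeds that of a comparator [1]. When the environment changes, the comparator should be allowed to change too. With $n$ experts, the fixed-share algorithm [2] competes with a switching comparator at a complexity cost of about $\ln n$ per switch.

Many environments revisit their earlier states. Freund asked whether an efficient learner can profit when the comparator only uses an unknown pool of $m\ll n$ experts, and Bousquet and Warmuth [3] showed that it can. Their work and its refinements [4, 5, 6, 7] give regret $O\big(\sqrt{T(m\ln(n/m)+S\ln(mT/S))}\big)$ for $S$ segments in $T$ rounds. This property is called *long-term memory*. The small-pool model has since been carried to kernel classes [8] and to online convex optimization [9].

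This paper is about the matrix counterparts of the expert problem, online variance minimization [10] and online PCA [11, 12]. For changing environments, [13] bounds the adaptive regret of these problems using a fixed-share step, [14] gives a strongly adaptive PCA algorithm, and [15] proves regret $O(\sqrt{T(1+P)\ln(nT)})$ against density matrices with path length $P$. None of these bounds improves when old directions recur. Mixing in past matrices was tried experimentally in [11], and Warmuth [16] posed the general question of which expert guarantees carry over to matrices. As far as we know, the question has remained open for long-term memory.

We answer it in a strong form. Since $m$ experts span an $m$-dimensional coordinate subspace, we take the pool to be an *arbitrary* unknown $m$-dimensional subspace. The comparator may then move to a new direction at every switch, so counting distinct comparators gives nothing. For rank-$k$ decisions and $2k\le m\le n$, we prove that the minimax regret is

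$$
\Theta\left(\min\left\{kT,\ \sqrt{kT\Big((k+\min\{m,P\})\ln\frac nk+P\ln\frac mk\Big)}\right\}\right).\tag{1}
$$

Each direction of the pool is paid for once, and further movement costs only $\ln(m/k)$ per unit. The upper bound follows from a guarantee for every comparator sequence, stated in terms of the spectrum of its movement. We also give a closed-form algorithm with a small-loss bound, which pays $\ln(T+1)$ per unit of movement.

For experts, a bound of this kind can be obtained inefficiently by running Hedge over all pools. That route fails here. A net of the $m$-dimensional subspaces has log-cardinality at least of order $m(n-m)$, whereas (1) allows only $m\ln(n/k)$. Thus (1) needs a different argument even if computation is free.

### 1.1 Notation

All $n\times n$ matrices are real and symmetric until Section 5. We write $\langle A,B\rangle=\operatorname{Tr}(AB)$ and $|A|=(A^2)^{1/2}$. The spectral and trace norms are $\|A\|_2$ and $\|A\|_1$. For $B\succeq0$ and $A\succ0$, the quantum relative entropy is

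$$\Delta(B,A)=\operatorname{Tr}(B\ln B-B\ln A-B+A).$$

The von Neumann entropy of a density matrix is $H(U)=-\operatorname{Tr}(U\ln U)$. We assume $1\le k\le n/2$ and set

$$\mathcal F=\{W:0\preceq W\preceq I,\ \operatorname{Tr}W=k\},\qquad \mathcal F^-=\{W:0\preceq W\preceq I,\ \operatorname{Tr}W\le k\}.$$

All hidden constants are universal. The standard results that we use are stated as Facts 1–5 in the supplementary material.

## 2 Problem Formulation

In round $t$ the learner picks a rank-$k$ projection matrix, possibly at random. A matrix $C_t$ with $\|C_t\|_2\le1$ is then revealed, and the loss is its inner product with the projection. Every $W\in\mathcal F$ can be efficiently written as a mixture of rank-$k$ projections [11]. We therefore let the learner play $W_t\in\mathcal F$ and charge the expected loss $\langle W_t,C_t\rangle$.

For $k=1$ and $0\preceq C_t\preceq I$, this is variance minimization over the unit sphere. For $C_t=I-\Sigma_t$ with a covariance matrix $0\preceq\Sigma_t\preceq I$, the loss equals the PCA compression loss up to a term that does not depend on the decision. This is PCA with dense instances in the sense of [12]. Our upper bounds also cover rank-one $\Sigma_t$, but our lower bound uses dense ones.

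The regret on an interval $[r,s]$ against $U_r,\dots,U_s\in\mathcal F$ is

$$\mathcal R_{r,s}(U)=\sum_{t=r}^s\langle W_t-U_t,C_t\rangle .$$

Let $\mathcal U(m,P)$ be the set of sequences $U_1,\dots,U_T\in\mathcal F$ whose ranges lie in a common $m$-dimensional subspace and which satisfy $\sum_{t=2}^T\|U_t-U_{t-1}\|_1\le P$. Let $\mathcal R^*(m,P)$ be the minimax value of $\mathcal R_{1,T}$ against this class, for losses $0\preceq C_t\preceq I$.

We will also use a finer measure of difficulty. Call $N$ a *variation matrix* of $U_r,\dots,U_s$ if there are matrices $N_t$ with

$$-N_t\preceq U_t-U_{t-1}\preceq N_t\quad(r<t\le s),\qquad N\succeq\sum_{t=r+1}^sN_t .$$

Each $N_t$ is then positive semi-definite. If $\nu_1\ge\dots\ge\nu_n\ge0$ are the eigenvalues of $N$, define

$$
d(N)=\sum_{a=1}^n\min\{\nu_a,1\},\qquad
\mathcal K(N)=\big(k+d(N)\big)\ln\frac nk+\sum_{a=1}^n\nu_a\ln\Big(2+\frac ak\Big).\tag{2}
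$$

Two cases show what $\mathcal K$ measures.

**Case 1: a hidden subspace.** For a sequence in $\mathcal U(m,P)$, the matrix $N=\sum_t|U_t-U_{t-1}|$ has rank at most $m$ and trace at most $P$. Hence

$$\mathcal K(N)\le(k+\min\{m,P\})\ln\frac nk+P\ln\Big(2+\frac mk\Big).\tag{3}$$

**Case 2: low entropy.** Let $k=1$, and let the comparator have $S$ constant segments whose values have average $\bar U$. Taking $N_t=U_t+U_{t-1}$ at switches and $N_t=0$ elsewhere shows that $N=2S\bar U$ is a variation matrix. The $a$-th eigenvalue of $\bar U$ is at most $1/a$, so

$$\mathcal K(N)\le(1+d(N))\ln n+2S\big(H(\bar U)+\ln3\big).$$

For example, if that eigenvalue is $O(a^{-2})$, then $\mathcal K(N)=O(\sqrt S\ln n+S)$, even when the comparators are all distinct and span $\mathbb R^n$.

## 3 Learning with a Single Memory Matrix

We start with a closed-form algorithm, which shows why a subspace can serve as a pool.

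> **Algorithm 1: Matrix share with memory**
>
> **Input:** $\eta>0$. Set $\alpha=1/(T+1)$ and $W_1=M_1=(k/n)I$.
>
> **For** $t=1,\dots,T$:
> 1. Play $W_t$ and receive $C_t$.
> 2. Set $\tilde V_t=\exp(\ln W_t-\eta C_t)$ and $V_t=\operatorname{argmin}_{V\in\mathcal F}\Delta(V,\tilde V_t)$.
> 3. Set $W_{t+1}=(1-\alpha)V_t+\alpha M_t$ and $M_{t+1}=\alpha V_t+(1-\alpha)M_t$.

Step 2 is the capped update of [11] and takes $O(n^3)$ time. The matrices $V_t,W_t,M_t$ are positive definite members of $\mathcal F$. For vectors, Step 3 is the update of [4, 7], and the potential below follows the awake/asleep accounting of [4].

Adding a share step to the capped matrix update, and paying for comparator changes through a spectral bound on the logarithm, is the technique of [13]. There the share is with the identity, which commutes with the weights. Our $M_t$ and $V_t$ need not commute, so we rely on the operator monotonicity of the logarithm.

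**Lemma 1.** *Let $0\preceq C_t\preceq I$, let $\Pi$ be a rank-$m$ projection, and let $U\in\mathcal F$ satisfy $U\preceq\Pi$. Put $\Phi_t(U)=-\langle U,\ln W_t\rangle-\langle\Pi-U,\ln M_t\rangle$. Then Algorithm 1 satisfies*

$$(1-e^{-\eta})\langle W_t,C_t\rangle-\eta\langle U,C_t\rangle\le\Phi_t(U)-\Phi_{t+1}(U)+m/T .$$

*Proof.* The Pythagorean inequality for Bregman projections [17] gives $\Delta(U,V_t)\le\Delta(U,\tilde V_t)$. Therefore

$$\langle U,\ln V_t-\ln W_t\rangle=\Delta(U,W_t)-\Delta(U,V_t)\ge-\eta\langle U,C_t\rangle+\operatorname{Tr}W_t-\operatorname{Tr}\tilde V_t .$$

By Fact 2 and $e^{-\eta C_t}\preceq I-(1-e^{-\eta})C_t$, we have $\operatorname{Tr}W_t-\operatorname{Tr}\tilde V_t\ge(1-e^{-\eta})\langle W_t,C_t\rangle$.

Next, $W_{t+1}\succeq(1-\alpha)V_t$, $M_{t+1}\succeq(1-\alpha)M_t$ and $-\ln(1-\alpha)\le1/T$. Both $U$ and $\Pi-U$ are positive semi-definite, so Fact 1 gives

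$$\langle U,\ln V_t-\ln W_t\rangle\le\langle U,\ln W_{t+1}-\ln W_t\rangle+\frac kT,$$

$$0\le\langle\Pi-U,\ln M_{t+1}-\ln M_t\rangle+\frac{m-k}T .$$

Adding these two inequalities completes the proof. ∎

**Theorem 1.** *Let $0\preceq C_t\preceq I$, $L>0$, $D=m(1+\ln(n/k))+P\ln(T+1)$ and $\eta=\ln(1+\sqrt{2D/L})$. For every sequence in $\mathcal U(m,P)$ with $\sum_t\langle U_t,C_t\rangle\le L$, Algorithm 1 satisfies*

$$\mathcal R_{1,T}(U)\le\sqrt{2LD}+D .$$

*Proof.* Let $\Pi$ project onto the common subspace, so that $U_t\preceq\Pi$ for all $t$. We have

$$\sum_{t=1}^T\big(\Phi_t(U_t)-\Phi_{t+1}(U_t)\big)=\Phi_1(U_1)-\Phi_{T+1}(U_T)+\sum_{t=2}^T\langle U_t-U_{t-1},\ln M_t-\ln W_t\rangle .$$

Here $\Phi_1(U_1)=m\ln(n/k)$, and $\Phi_{T+1}(U_T)\ge0$ because $W_{T+1},M_{T+1}\preceq I$. Since $\alpha\le1/2$, Step 3 ensures $W_t\succeq\alpha M_t$ and $M_t\succeq\alpha W_t$. Fact 1 then gives $\|\ln M_t-\ln W_t\|_2\le\ln(T+1)$. Summing Lemma 1 yields

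$$(1-e^{-\eta})\sum_t\langle W_t,C_t\rangle\le\eta\sum_t\langle U_t,C_t\rangle+D,$$

and Fact 3 gives the claim. ∎

The cost of movement no longer depends on $n$. It does depend on $T$, and it treats all directions of the pool alike. The next section removes both limitations.

## 4 Online PCA with Long-Term Memory

We now keep several memories of doubly exponentially increasing capacity, as in the working-set dictionary of [18]. We also move the share step inside the regularizer, as the shifted entropy of [19] does for vectors.

Let $g_j=2^{2^j}$ for $j\ge0$, and let $J$ be the least $j\ge1$ with $kg_j\ge n$. Then

$$n/k\le g_J\le(n/k)^2,\qquad\sum_{j\ge1}1/g_j<1/3 .$$

The state of the algorithm is a tuple $X=(X_0,\dots,X_J)$ in the convex set

$$\mathcal X=\mathcal F\times g_1^3\mathcal F^-\times\dots\times g_J^3\mathcal F^- .$$

The matrix $X_0$ is played, and the others are memories.

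Put $\varepsilon_j=g_j^{-4}$. Define a symmetric matrix $\kappa$, indexed by $0,\dots,J$, by setting $\kappa_{ij}=\varepsilon_{\max\{i,j\}}$ for $i\ne j$ and choosing the diagonal so that every row sums to one. The off-diagonal entries of any row sum to at most $\sum_{j\ge1}\varepsilon_j<1/200$. Define

$$
A_j(X)=\sum_{i=0}^J\kappa_{ji}X_i+\frac knI,\qquad
R(X)=\sum_{j=0}^J\operatorname{Tr}\big(A_j(X)\ln A_j(X)-A_j(X)\big).
$$

Since each $A_j$ is affine, the Bregman divergence of $R$ is $D_R(Y,X)=\sum_j\Delta(A_j(Y),A_j(X))$.

> **Algorithm 2: Online PCA with a hierarchy of memories**
>
> **Input:** $0<\eta\le1/2$ and any $X^1\in\mathcal X$.
>
> **For** $t=1,2,\dots$:
> 1. Play $W_t=X_0^t$ and receive $C_t$.
> 2. Let $F_t(X)=\eta\langle C_t,X_0\rangle+D_R(X,X^t)$.
> 3. Find $X^{t+1}\in\mathcal X$ such that $\langle\nabla F_t(X^{t+1}),X^{t+1}-Y\rangle\le k\eta^2$ for all $Y\in\mathcal X$.

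The minimizer of $F_t$ over $\mathcal X$ meets the condition in Step 3. Appendix D shows that the condition can be met in time polynomial in $n$ and $\ln(1/\eta)$.

The first lemma shows that the large memories do not make the played matrix unstable.

**Lemma 2.** *For all $t$ and all $Y\in\mathcal X$, Algorithm 2 satisfies*

$$\eta\langle W_t-Y_0,C_t\rangle\le D_R(Y,X^t)-D_R(Y,X^{t+1})+4k\eta^2 .$$

*Proof.* Step 3 and the three-point identity for Bregman divergences give

$$\eta\langle X_0^{t+1}-Y_0,C_t\rangle\le D_R(Y,X^t)-D_R(Y,X^{t+1})-D_R(X^{t+1},X^t)+k\eta^2 .$$

It remains to prove that

$$\eta\langle X_0^t-X_0^{t+1},C_t\rangle-D_R(X^{t+1},X^t)\le3k\eta^2.\tag{4}$$

The $\ell_1$ operator norm of $I-\kappa$ is at most $1/100$. Hence $\kappa\mathbf c=(1,0,\dots,0)^\top$ has a solution with $\|\mathbf c\|_1\le1.1$. For $j\ge1$, row $j$ of this system gives $\kappa_{jj}|c_j|\le\varepsilon_j\|\mathbf c\|_1$, so $|c_j|\le2\varepsilon_j$.

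Write $A_j=A_j(X^t)$ and $A_j'=A_j(X^{t+1})$. By the symmetry of $\kappa$, we have $X_0^t-X_0^{t+1}=\sum_jc_j(A_j-A_j')$. Applying (8) of Fact 2 with $G=-\eta c_jC_t$, the left side of (4) is

$$\sum_j\Big(\langle-\eta c_jC_t,A_j'-A_j\rangle-\Delta(A_j',A_j)\Big)\le\eta^2\sum_jc_j^2\operatorname{Tr}A_j .$$

Because $\sum_{i\ge1}\varepsilon_ig_i^3<1/3$, we have $\operatorname{Tr}A_0\le7k/3$ and $\operatorname{Tr}A_j\le kg_j^3+2k\le2kg_j^3$ for $j\ge1$. Thus

$$\sum_jc_j^2\operatorname{Tr}A_j\le1.21\cdot\frac{7k}3+8k\sum_{j\ge1}g_j^{-5}\le3k,$$

which proves (4). ∎

For a tuple $E=(E_0,\dots,E_J)$, define

$$\|E\|_\star=\sum_{j=0}^Jw_j\|E_0+\dots+E_j\|_1,\qquad w_j=8\ln g_j=\ln(1/\varepsilon_{j+1}).$$

This norm charges $w_j$ for each unit of mass that enters or leaves the levels $0,\dots,j$. Exchanges among low levels are therefore cheap, however large $n$ is. The weights double, so

$$w_0+\dots+w_j\le16\ln g_j,\qquad w_0+\dots+w_J\le32\ln(n/k).\tag{5}$$

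**Lemma 3.** *For all $X\in\mathcal X$ and all $E$, we have $|\langle\nabla R(X),E\rangle|\le\|E\|_\star$.*

*Proof.* Write $A_i=A_i(X)$. The $j$-th block of $\nabla R(X)$ is $G_j=\sum_i\kappa_{ij}\ln A_i$. With $S_j=E_0+\dots+E_j$, summation by parts gives

$$\langle\nabla R(X),E\rangle=\sum_{j<J}\langle G_j-G_{j+1},S_j\rangle+\langle G_J,S_J\rangle .$$

Since $g_J^{-1}I\preceq A_i\preceq(g_J^3+1)I$ for all $i$, we have $\|G_J\|_2\le w_J$.

Fix $j<J$ and $i,i'\le j+1$. If $l>j+1$, then $\kappa_{il}=\kappa_{i'l}$. If $l\le j+1$, then $\kappa_{il}\ge\varepsilon_{j+1}\ge\varepsilon_{j+1}\kappa_{i'l}$. Hence $A_i\succeq\varepsilon_{j+1}A_{i'}$, and the same holds with $i$ and $i'$ exchanged. By Fact 1, $\|\ln A_i-\ln A_{i'}\|_2\le w_j$.

Columns $j$ and $j+1$ of $\kappa$ are probability vectors that agree in every row beyond $j+1$. They thus put the same mass $\theta\in(0,1]$ on the rows $0,\dots,j+1$, and

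$$G_j-G_{j+1}=\frac1\theta\sum_{i,i'\le j+1}\kappa_{ij}\,\kappa_{i',j+1}\,(\ln A_i-\ln A_{i'}).$$

So $\|G_j-G_{j+1}\|_2\le\theta w_j\le w_j$, and Hölder's inequality finishes the proof. ∎

To apply these lemmas, we must give the comparator memories of its own.

**Lemma 4.** *Let $N$ be a variation matrix of $U_r,\dots,U_s\in\mathcal F$, and let $Y^{r-1}\in\mathcal X$ be arbitrary. There are $Y^r,\dots,Y^s\in\mathcal X$ with $Y_0^t=U_t$ and*

$$\sum_{t=r}^s\|Y^t-Y^{t-1}\|_\star\le1600\,\mathcal K(N).$$

*Proof sketch.* We store the leading eigenvectors of $N$ in the low levels and the later ones in higher levels. The difficulty is that $U_t$ has off-diagonal blocks between these groups of eigenvectors. Moving those blocks directly would charge a component of small weight $\delta$ about $\sqrt\delta$ times the price of its level. We instead let each level hold a fixed surplus that absorbs them. The mass crossing level $j$ is then, up to a factor of at most two, the compression of $U_t-U_{t-1}$ to the directions not stored in levels $1,\dots,j$. The full proof is in Appendix A. ∎

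We can now state the main result. It holds on all intervals at once.

**Theorem 2.** *Let $\|C_t\|_2\le1$ for all $t$. For every interval $[r,s]$, every $U_r,\dots,U_s\in\mathcal F$ and every variation matrix $N$ of this sequence, Algorithm 2 satisfies*

$$\mathcal R_{r,s}(U)\le\frac{3200\,\mathcal K(N)}\eta+4\eta k(s-r+1).$$

*Proof.* Take the sequence from Lemma 4 with $Y^{r-1}=X^r$, and sum Lemma 2 with $Y=Y^t$. Since $D_R(Y^{r-1},X^r)=0$ and $D_R(Y^s,X^{s+1})\ge0$,

$$\eta\,\mathcal R_{r,s}(U)\le\sum_{t=r}^s\big(D_R(Y^t,X^t)-D_R(Y^{t-1},X^t)\big)+4k\eta^2(s-r+1).$$

The $t$-th summand equals $R(Y^t)-R(Y^{t-1})-\langle\nabla R(X^t),Y^t-Y^{t-1}\rangle$. Applying Lemma 3 along the segment from $Y^{t-1}$ to $Y^t$, and also at $X^t$, bounds it by $2\|Y^t-Y^{t-1}\|_\star$. Lemma 4 now gives the result. ∎

The best step size depends on $\mathcal K(N)$, which the learner does not know. A standard aggregation removes this dependence.

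**Theorem 3.** *Given only $n$, $k$ and $T$, a mixture of $O(\ln T)$ copies of Algorithm 2 achieves*

$$\mathcal R_{1,T}(U)=O\Big(\min\Big\{kT,\sqrt{kT\,\mathcal K(N)}\Big\}\Big)$$

*simultaneously for all comparator sequences $U$ and all their variation matrices $N$.*

The proof is in Appendix B. For a hidden subspace, this bound cannot be improved.

**Theorem 4.** *For all $2k\le m\le n$, $P\ge0$ and $T\ge1$, the minimax regret $\mathcal R^*(m,P)$ is given by (1).*

*Proof sketch.* The upper bound is Theorem 3 combined with (3). The lower bound uses random diagonal losses. One instance makes the learner find the directions of the pool, and another makes it follow switches inside a known pool. The full proof is in Appendix C. ∎

Since diagonal losses give the lower bound, an arbitrary hidden subspace is no harder than a hidden set of coordinates, up to a constant factor.

## 5 Extension to Online Learning of Quantum States

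The proofs above apply without change to complex Hermitian matrices. Let $k=1$ and $n=2^q$, so that $\mathcal F$ is the set of $q$-qubit states. In the model of [20], a measurement $0\preceq O_t\preceq I$ arrives in each round and the learner predicts $\langle O_t,W_t\rangle$. As in [15], the state $\rho_t$ may change over time.

**Theorem 5.** *Let $N$ be a variation matrix of $\rho_1,\dots,\rho_T$. The following guarantees are achievable without knowing $N$.*

*(a) For convex $1$-Lipschitz losses $f_t$,*

$$\sum_{t=1}^T\big(f_t(\langle O_t,W_t\rangle)-f_t(\langle O_t,\rho_t\rangle)\big)=O\big(\sqrt{T\,\mathcal K(N)}\big).$$

*(b) Let $0<\epsilon\le1$, and suppose that after predicting, the learner receives $b_t$ with $|b_t-\langle O_t,\rho_t\rangle|\le\epsilon/3$. Then its prediction differs from $\langle O_t,\rho_t\rangle$ by more than $\epsilon$ in only $O(\mathcal K(N)/\epsilon^2)$ rounds.*

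*Proof.* For (a), use convexity and apply Theorem 3 to $C_t=f_t'(\langle O_t,W_t\rangle)O_t$, where $f_t'$ is a subgradient of absolute value at most one.

For (b), we use the conservative updates of [20]. Run Algorithm 2 with $\eta=\epsilon/24$, and update only when $|\langle O_t,W_t\rangle-b_t|>2\epsilon/3$. In that case use $C_t=\operatorname{sign}(\langle O_t,W_t\rangle-b_t)O_t$. Every error larger than $\epsilon$ causes an update, and every update has $\langle W_t-\rho_t,C_t\rangle>\epsilon/3$.

Summing the $N_t$ between consecutive updates shows that $N$ is also a variation matrix of the subsequence of update rounds. If there are $B$ updates, Theorem 2 gives $B\epsilon/3\le O(\mathcal K(N)/\epsilon)+B\epsilon/6$, which proves the claim. ∎

For example, suppose the state changes $S$ times inside an unknown code space of dimension $m\ge2$. The regret is then $O(\sqrt{T(mq+S\ln m)})$, compared with $O(\sqrt{TS(q+\ln T)})$ in [15]. Each change is charged for the number of logical qubits rather than the number of physical ones.

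## 6 Conclusion

We have shown that long-term memory carries over from experts to online PCA, variance minimization and quantum state learning, with an unknown subspace in place of the pool. We found the minimax regret of this problem up to constants. The optimal algorithm also adapts to the full spectrum of the comparator's movement.

Algorithm 2 solves a convex program in every round. It runs in polynomial time, but is much slower than Algorithm 1. Whether the rate (1) can be attained with a few eigendecompositions per round is left for future work.

# Supplementary

We first list the known results used in the paper, and then give the remaining proofs.

**Fact 1 (operator monotonicity of the logarithm; see [21]).** If $A\succeq cB$ with $B\succ0$ and $c>0$, then $\ln A\succeq\ln B+(\ln c)I$. If also $B\succeq cA$, then $\|\ln A-\ln B\|_2\le\ln(1/c)$.

**Fact 2 (Klein and Golden–Thompson inequalities; see [21]).** For $B\succeq0$, $A\succ0$ and symmetric $G$,

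$$\Delta(B,A)\ge0,\tag{6}$$

$$\operatorname{Tr}\exp(\ln A+G)\le\operatorname{Tr}(Ae^G).\tag{7}$$

Expanding $\Delta(B,\exp(\ln A+G))\ge0$ and using (7) gives $\langle G,B\rangle-\Delta(B,A)\le\langle A,e^G-I\rangle$. If $\|G\|_2\le1$, then $e^G\preceq I+G+G^2$, and so

$$\langle G,B-A\rangle-\Delta(B,A)\le\|G\|_2^2\operatorname{Tr}A.\tag{8}$$

**Fact 3 ([22], Lemma 4).** If $0\le L'\le L$, $L,D>0$ and $\eta=\ln(1+\sqrt{2D/L})$, then

$$\frac{\eta L'+D}{1-e^{-\eta}}\le L'+\sqrt{2LD}+D .$$

**Fact 4 (see [1]).** Hedge with prior $\pi$ and step size $\gamma$, on losses in an interval of length $b$, has regret at most $\gamma^{-1}\ln(1/\pi_i)+\gamma b^2T/8$ against expert $i$.

**Fact 5 ([23]).** Independent uniform signs satisfy $\mathbb E|\xi_1+\dots+\xi_\tau|\ge\sqrt{\tau/2}$.

## A Proof of Lemma 4

Write $X=Y^{r-1}$.

**Assigning directions to levels.** Let $\mu=\max\{k,\#\{a:\nu_a\ge1\}\}$. Then $k\le\mu\le n$ and

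$$\mu+\sum_{a>\mu}\nu_a\le k+d(N).\tag{9}$$

Let $\ell$ be the least $j\ge1$ with $kg_j\ge\mu$, so that $\ell\le J$. Put $\mu_0=0$ and $\mu_j=\min\{\mu,kg_j\}$ for $1\le j\le J$.

Fix an orthonormal eigenbasis of $N$, ordered as $\nu_1\ge\dots\ge\nu_n$. Let $Q_j$ project onto the eigenvectors with index greater than $\mu_j$, and let $\Pi_j=Q_{j-1}-Q_j$. Thus $Q_0=I$, and $Q_j=Q_\ell$ for $j\ge\ell$.

For $1\le j\le\ell$, define

$$
p_j=\begin{cases}1/(2g_j),&j\le\ell-2,\\1/8,&j\ge\ell-1,\end{cases}\qquad
z_j=1-\sum_{i=1}^jp_i,\qquad
h_j=\frac{\mu_j}{kp_j}+2,
$$

and set $z_0=1$. The $p_j$ sum to at most $1/6+1/4$, so $z_j\ge1/2$. Since $8\le1/p_j\le2g_j$ and $k\le\mu_j\le kg_j$,

$$1/p_j\le h_j\le2g_j^2+2\le g_j^3.\tag{10}$$

Each of the at most two indices $j\ge\ell-1$ has $kh_j\le10\mu$. Each other index has $kh_j\le3kg_{j+1}$. Such indices exist only if $\ell\ge3$, and then they contribute at most $4kg_{\ell-1}<4\mu$ in total. Therefore

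$$\sum_{j=1}^\ell kh_j\le24\mu.\tag{11}$$

**The comparator's memories.** For $U\in\mathcal F$ and $1\le j\le\ell$, let

$$Z_j(U)=\frac{\Pi_j}{p_j}+\frac{Q_jUQ_j}{z_j}-\frac{Q_{j-1}UQ_{j-1}}{z_{j-1}} .$$

We claim that $Z_j(U)\in h_j\mathcal F^-$. For a vector $\mathbf v$, put $\mathbf x=U^{1/2}\Pi_j\mathbf v$ and $\mathbf y=U^{1/2}Q_j\mathbf v$. Since $z_{j-1}=p_j+z_j$, the Cauchy–Schwarz inequality gives

$$\frac{\|\mathbf x+\mathbf y\|_2^2}{z_{j-1}}\le\frac{\|\mathbf x\|_2^2}{p_j}+\frac{\|\mathbf y\|_2^2}{z_j}.$$

Here $\mathbf x+\mathbf y=U^{1/2}Q_{j-1}\mathbf v$, and $\|\mathbf x\|_2^2\le\mathbf v^\top\Pi_j\mathbf v$ because $U\preceq I$. Hence $Z_j(U)\succeq0$.

In the other direction, $Z_j(U)\preceq\Pi_j/p_j+2Q_jUQ_j$. The two terms on the right act on orthogonal subspaces. Their sum has spectral norm at most $1/p_j\le h_j$ and trace at most $\mu_j/p_j+2k=kh_j$. This proves the claim.

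For $r\le t\le s$, define

$$
Y_0^t=U_t,\qquad
Y_j^t=\Big(1-\frac{h_j}{g_j^3}\Big)X_j+Z_j(U_t)\quad(1\le j\le\ell),\qquad
Y_j^t=X_j\quad(j>\ell).
$$

By (10) and the claim, for $1\le j\le\ell$ the matrix $Y_j^t$ is a convex combination of $X_j$ and $(g_j^3/h_j)Z_j(U_t)$, both of which lie in $g_j^3\mathcal F^-$. So $Y^t\in\mathcal X$.

**The first move.** By (11),

$$\sum_{j=0}^J\|Y_j^r-X_j\|_1\le2k+2\sum_{j=1}^\ell kh_j\le50\mu .$$

This bounds the trace norm of every partial sum of $Y^r-X$. By (5),

$$\|Y^r-Y^{r-1}\|_\star\le1600\,\mu\ln(n/k).\tag{12}$$

**The later moves.** For $t>r$, the partial sums telescope:

$$\sum_{i=0}^j(Y_i^t-Y_i^{t-1})=\frac{Q_j(U_t-U_{t-1})Q_j}{z_{\min\{j,\ell\}}}\qquad(0\le j\le J).$$

If $-B\preceq A\preceq B$, then $A=\frac12(B+A)-\frac12(B-A)$ is a difference of positive semi-definite matrices, so $\|A\|_1\le\operatorname{Tr}B$. The partial sum above therefore has trace norm at most $2\langle Q_j,N_t\rangle$. Summing over $t$ and $j$ gives

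$$\sum_{t=r+1}^s\|Y^t-Y^{t-1}\|_\star\le2\sum_{j=0}^Jw_j\langle Q_j,N\rangle=2\sum_{a=1}^n\nu_a\sum_{j:\,\mu_j<a}w_j .$$

For $a>\mu$, the inner sum is at most $32\ln(n/k)$ by (5). For $a\le\mu$, the largest $j$ with $\mu_j<a$ either equals $0$ or satisfies $kg_j<a$. In both cases $g_j\le2+a/k$, so the inner sum is at most $16\ln(2+a/k)$. Hence

$$\sum_{t=r+1}^s\|Y^t-Y^{t-1}\|_\star\le32\sum_{a\le\mu}\nu_a\ln\Big(2+\frac ak\Big)+64\ln\frac nk\sum_{a>\mu}\nu_a .$$

Adding (12) and using (9) proves the lemma. ∎

## B Proof of Theorem 3

Write $\mathcal K=\mathcal K(N)$, and note that $\mathcal K\ge k\ln2$. Every algorithm has regret at most $2kT$. If $\mathcal K\ge kT/16$, this is at most $8\sqrt{kT\mathcal K}$ and there is nothing more to prove. In particular, any algorithm will do when $T<4$.

For $T\ge4$, run a copy of Algorithm 2 with $\eta_i=2^i/\sqrt T$ for every integer $i\ge0$ such that $\eta_i\le1/2$. Average their plays using Hedge with prior $\pi_i\propto2^{-i}$ and step size $1/(k\sqrt T)$. The losses of the copies lie in $[-k,k]$, and $\pi_i\ge2^{-i-1}$. By Fact 4, the regret against copy $i$ is at most

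$$k\sqrt T\,\big((i+1)\ln2+1/2\big)\le2^{i+1}k\sqrt T .$$

Suppose $\mathcal K<kT/16$, and let $i\ge0$ be the least integer with $4^ik\ge\mathcal K$. Then $\sqrt{\mathcal K/k}\le2^i\le2\sqrt{\mathcal K/k}$, so $\eta_i<1/2$ and copy $i$ is present. By Theorem 2, its regret is at most $3208\sqrt{kT\mathcal K}$. The mixture adds at most $4\sqrt{kT\mathcal K}$. ∎

## C Proof of Theorem 4

The upper bound follows from Theorem 3, from (3), and from $\ln(2+y)\le2\ln y$ for $y\ge2$.

For the lower bound we use the block construction of [24]. Fix integers $S,h\ge1$ with $k2^h\le n$. Choose mutually orthogonal rank-$k$ coordinate projections $\Gamma_\sigma$, one for each $\sigma\in\{\pm1\}^h$.

Let $B=\min\{T,Sh\}$. Form $B$ consecutive blocks, each of $\lfloor T/B\rfloor\ge T/(2B)$ rounds. Group them into at most $S$ stages of $h$ consecutive blocks, where the last stage may be shorter. If round $t$ lies in the $b$-th block of its stage, set

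$$C_t=\frac12I+\frac{\xi_t}2\sum_\sigma\sigma_b\Gamma_\sigma,$$

where the $\xi_t$ are independent uniform signs. In any leftover rounds, set $C_t=I/2$. Then $0\preceq C_t\preceq I$, and every learner has expected total loss $kT/2$.

In each stage, let the comparator play a $\Gamma_\sigma$ such that $\sigma_b\sum_{t\in\text{block }b}\xi_t\le0$ for every block $b$ of that stage. It keeps its last value in the leftover rounds. By Fact 5, the expected regret is at least

$$B\cdot\frac k2\sqrt{\frac T{4B}}=\frac k4\sqrt{T\min\{T,Sh\}}.\tag{13}$$

This comparator has path length at most $2k(S-1)$ and spans at most $k\min\{S,2^h\}$ dimensions. It therefore belongs to $\mathcal U(m,P)$ under either of the two choices below. We use that $\lfloor\log_2y\rfloor\ge\frac12\ln y$ for $y\ge2$.

**Finding the pool.** Take $h=\lfloor\log_2(n/k)\rfloor$ and $S=\min\{\lfloor m/k\rfloor,\lfloor P/(2k)\rfloor+1\}$. Then

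$$S\ge\max\Big\{1,\frac{\min\{m,P\}}{2k}\Big\}\ge\frac{k+\min\{m,P\}}{3k},\qquad\text{so}\qquad Sh\ge\frac{k+\min\{m,P\}}{6k}\ln\frac nk .$$

**Switching inside the pool.** Take $h=\lfloor\log_2(m/k)\rfloor$ and $S=\lfloor P/(2k)\rfloor+1$. Then $Sh\ge\frac P{4k}\ln\frac mk$.

The better of the two choices has

$$Sh\ge\frac1{12k}\Big((k+\min\{m,P\})\ln\frac nk+P\ln\frac mk\Big).$$

Substituting this into (13) proves the lower bound. ∎

## D Running Time of Algorithm 2

We count arithmetic operations and eigendecompositions, and equip tuples with the Frobenius norm.

In an eigenbasis of $A$, the Hessian of $\operatorname{Tr}(A\ln A-A)$ multiplies each matrix entry by a divided difference of $\ln$ at two eigenvalues of $A$. For $A=A_j(X)$ with $X\in\mathcal X$, these divided differences lie in $[1/(g_J^3+1),\,n/k]$. The eigenvalues of $\kappa$ lie in $[0.99,1]$. Since $g_J\le(n/k)^2$, the function $F_t$ is smooth and strongly convex on $\mathcal X$, with condition number polynomial in $n$.

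Projected gradient descent contracts the squared distance to the minimizer by a factor $\exp(-1/\text{condition number})$ per iteration [25, Theorem 3.10]. Each iteration needs $O(J)$ eigendecompositions. These give the logarithms in the gradient and the Euclidean projections onto the factors of $\mathcal X$, which only shift and clip eigenvalues.

Finally, the function $X\mapsto\max_{Y\in\mathcal X}\langle\nabla F_t(X),X-Y\rangle$ vanishes at the minimizer. Its Lipschitz constant is polynomial in $n$, because the diameter of $\mathcal X$, the norm of $\nabla F_t$ and the smoothness constant all are. Hence $\operatorname{poly}(n)\ln(n/\eta)$ iterations meet the condition in Step 3. ∎
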